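# Online Boosting Is Fast Exactly When the Losses Admit a Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online boosting algorithm of Brukhim and Hazan assumes a map onto the prediction set that increases no loss. We determine what this assumption is worth. Take any class of smooth convex losses, not all affine, under which no prediction is dominated. With $N$ weak learners of advantage $\gamma$, the optimal average regret is $\Theta(1/(\gamma^2N))$ if such a map exists, and $\Theta\big(1/(\gamma^2N)+\sqrt{1-\gamma}/(\gamma\sqrt N)\big)$ if it does not. The upper bounds use noisy multi-point bandit feedback, and the lower bounds hold with full information. In dimension at least three, a regression loss has the fast rate on every convex body exactly when it is an increasing, label-dependent function of a Bregman divergence.

## 1 Introduction

Online boosting combines $N$ weak online learners into one that competes with the convex hull of their reference class. Every learner runs in every round, so the main measure of efficiency is how fast the average regret decreases with $N$.

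A weak learner with advantage $\gamma<1$ recovers only a $\gamma$ fraction of the comparator's gain. The booster compensates by scaling predictions by $1/\gamma$, which can take them outside the prediction set $\mathcal Y$. Brukhim and Hazan [1] therefore assume a *projection*: a map onto $\mathcal Y$ that increases none of the losses (their Assumption 3). For smooth losses, their analysis gives average regret $O(1/(\gamma^2N))$.

Hazan and Singh [2] removed this assumption and obtained $O(1/(\gamma\sqrt N))$ for Lipschitz losses. Their bound does not show whether the slower rate comes from the missing smoothness or from the missing projection. This leads to our question: *is the projection a convenience of the analysis, or is it necessary for the fast rate, and which losses have one?*

**Our results.** We answer both parts.

- **The optimal rate of each loss class.** Theorem 4 gives the optimal average regret, up to constants, for all $N$ and all $\gamma\in(0,1]$. For fixed $\gamma<1$ it is $\Theta(1/N)$ with a projection and $\Theta(1/\sqrt N)$ without one. The lower bounds hold for each class separately. The matching dependence on $1-\gamma$ is attained by a new method, Algorithm 1.
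- **The losses that are always fast.** It is noted in [1] that Bregman divergences supply projections. Theorem 9 proves the converse in dimension $d\ge3$, up to increasing transformations.

*Table 1: Average regret as the horizon tends to infinity.*

| Result | Losses | Projection | Rate |
|---|---|---|---|
| [3], $\gamma=1$ | smooth | not needed | $O(1/N)$, tight for the squared loss |
| [1] | smooth | assumed | $O(1/(\gamma^2N))$ |
| [2] | Lipschitz | not needed | $O(1/(\gamma\sqrt N))$ |
| **Theorem 4** | smooth | exists | $\Theta(1/(\gamma^2N))$ |
| **Theorem 4** | smooth | does not exist | $\Theta\big(1/(\gamma^2N)+\sqrt{1-\gamma}/(\gamma\sqrt N)\big)$ |

**Paper outline.** Section 2 gives the model, the algorithm and the matching bounds. Section 3 classifies the losses that always have a projection, and Section 4 gives examples. Deferred proofs are in the appendices.

### 1.1 Related work

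**Online boosting.** The Frank–Wolfe chain of weak learners is due to Beygelzimer, Hazan, Kale and Luo [3]. So is the idea of proving lower bounds with weak learners that return noisy samples of a hidden target. The bandit version in [1] uses the gradient estimator of [4]. Our algorithm also borrows the distance penalty of [2], and the device from [5] of running an online optimizer across the weak learners.

**Variable-metric methods.** Our inner optimizer is a variant of Online Newton Step [6]. Its self-normalized update and trace potential come from work on inverse optimization [7]. We prove the bound we need in full.

**Constrained estimation.** Nonnegative unbiased estimators often fail to exist [8]. Our $1/\sqrt N$ bound uses a finite-sample form of this obstruction, and shows that it is present in every class without a projection.

**Characterizations of losses.** Convex-hull properties characterize Euclidean norms in dimension at least three [9, 10]. Bregman divergences have been characterized by axioms on projection rules [11], by optimality of the mean [12], and, up to a change of variables, by bias–variance decompositions [13]. A projection inequality alone does not force a divergence to be Bregman, as the square of the KL divergence shows [14]. For the property studied here, Theorem 9 shows that increasing transformations are the only exceptions.

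## 2 Online Boosting with and without a Projection

### 2.1 Setting

Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, with diameter $D$ and with $0$ in its interior. Let $\mathcal L$ be a class of differentiable convex functions on an open convex set $\Omega\supset\mathcal Y$.

**Assumption 1.** On some compact neighborhood of $\mathcal Y$, the losses and their gradients are uniformly bounded, and the gradients are uniformly Lipschitz.

**Assumption 2.** No prediction is dominated: for all distinct $y,y'\in\mathcal Y$, some $\ell\in\mathcal L$ has $\ell(y)<\ell(y')$.

Assumption 2 holds in regression whenever every point of $\mathcal Y$ is a possible label. Some such condition is needed: a class consisting of one nonconstant linear loss has no projection, yet allows zero regret.

Fix a function $R(T)=o(T)$ with $1\le R(T)\le T$.

**Definition 1.** Let $\gamma\in(0,1]$. An online algorithm $\mathcal A$ with outputs in $\mathcal Y$ is a *$\gamma$-weak learner* for $\mathcal F\subset\mathcal Y^{\mathcal X}$ if, for every fixed sequence of examples $x_t$ and loss vectors $\|g_t\|\le\sigma$, and every $f\in\mathcal F$,
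$$\mathbb E\sum_{t=1}^T\langle g_t,\mathcal A(x_t)-\gamma f(x_t)\rangle\le\sigma R(T).$$

The definition in [1] is printed with $\gamma\ge1$. We take $\gamma\le1$, as in [2], since this is the range in which rescaling can leave $\mathcal Y$.

A *booster* has black-box access to $N$ weak learners with independent randomness, and does not know $\mathcal F$. An oblivious adversary fixes $(x_t,\ell_t)_{t\le T}$. In round $t$, the booster sees $x_t$ and the $N$ weak predictions, and outputs $y_t\in\mathcal Y$. It then receives feedback and passes a loss vector to each learner.

With *full information*, the feedback is $\ell_t$. With *bandit feedback*, as in [1], it consists of the values of $\ell_t$ at $N$ chosen points of $\Omega$, each with fresh, bounded, zero-mean noise. The regret is
$$\mathbb E\sum_t\ell_t(y_t)-\inf_{f\in\mathrm{CH}(\mathcal F)}\sum_t\ell_t(f(x_t)),$$
where CH denotes the convex hull. Let $\varepsilon(N,\gamma)$ be the upper limit, as $T\to\infty$, of the minimax regret divided by $T$. The worst case is over $\mathcal F$, the weak learners and the sequence.

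**Definition 2.** A *projection* for $(\mathcal Y,\mathcal L)$ is a map $\Pi:\Omega\to\mathcal Y$ with $\ell(\Pi(z))\le\ell(z)$ for all $z\in\Omega$ and $\ell\in\mathcal L$.

A *mixture* is a finite or countable convex combination of losses. A standard minimax argument gives the following test.

**Lemma 3.** A projection exists if and only if every finite mixture has zero gradient at some point of $\mathcal Y$.

We can now state the main result.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and that some loss is not affine on $\mathcal Y$. Under either kind of feedback, for all $N\ge1$ and $\gamma\in(0,1]$,
$$
\varepsilon(N,\gamma)=\begin{cases}
\Theta\Big(\min\Big\{1,\ \dfrac1{\gamma^2N}\Big\}\Big)&\text{if a projection exists},\\[3mm]
\Theta\Big(\min\Big\{1,\ \dfrac1{\gamma^2N}+\dfrac{\sqrt{1-\gamma}}{\gamma\sqrt N}\Big\}\Big)&\text{otherwise.}
\end{cases}
$$
The constants depend only on $\mathcal Y$ and $\mathcal L$.

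By Lemma 10 in Appendix A, we may assume in proving this theorem that $\Omega=\mathbb R^d$ and that all losses are $\beta$-smooth for some $\beta>0$. Let $G$ bound their gradient norms on $\mathcal Y$.

### 2.2 Algorithm and Analysis

Without a projection, the booster pays for the distance from its combined prediction to $\mathcal Y$. To keep this distance small, we add a multiplier to each learner's loss vector. The multipliers are chosen by an online optimizer that runs across the $N$ learners within one round.

This inner problem has nonnegative losses, and its best total loss is $O((1-\gamma)N)$. A small-loss regret bound therefore produces the factor $\sqrt{1-\gamma}$. To match the lower bound, it must be free of logarithms.

**Lemma 5.** Let $Q\subset\mathbb R^k$ be compact and convex, and let $\Lambda\ge9k$. There is a deterministic online algorithm on $Q$ with regret at most $13\sqrt{k\Lambda}$ on every sequence of affine losses $b_i$ satisfying
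$$b_i\ge0\text{ on }Q,\qquad\|\nabla b_i\|\operatorname{diam}(Q)\le1,\qquad\min_Q\sum_ib_i\le\Lambda.$$

We use this lemma with $k=d+1$, $\Lambda=9(d+1)+(1-\gamma)(N+1)/8$, and
$$Q=\{(u,\alpha):\ \|u\|\le1,\ \alpha\le1,\ \langle u,y\rangle\le\alpha D\text{ for all }y\in\mathcal Y\}.$$

> **Algorithm 1: Online Gradient Boosting with Multipliers**
>
> Input: $\delta\in(0,1]$. Set $\eta_i=2/(i+1)$. If a projection exists, call it $\Pi$ and set $\lambda=0$. Otherwise let $\Pi$ be the Euclidean nearest-point map onto $\mathcal Y$ and set $\lambda=G$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $x_t$, set $z_t^0=0$, and restart the algorithm of Lemma 5.
> 2. For $i=1,\dots,N$:
>    - Let $(u_{t,i},\alpha_{t,i})$ be the inner algorithm's current point.
>    - Obtain $a_{t,i}=\mathcal A_i(x_t)$ and set $z_t^i=(1-\eta_i)z_t^{i-1}+\eta_ia_{t,i}/\gamma$.
>    - Give the inner algorithm the loss $b_i(u,\alpha)=\frac i{4N}\big(1-\gamma+\gamma\alpha-\langle u,a_{t,i}\rangle/D\big)$.
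> 3. Predict $y_t=\Pi(z_t^N)$.
> 4. For each $i$, draw a uniform unit vector $v_{t,i}$, observe the noisy value $\tilde\ell_t(z_t^{i-1}+\delta v_{t,i})$, and pass to $\mathcal A_i$ the vector
> $$g_{t,i}=\tfrac d\delta\,\tilde\ell_t(z_t^{i-1}+\delta v_{t,i})\,v_{t,i}+\lambda u_{t,i}.$$

For $\lambda=0$ this is Algorithm 2 of [1]. Let $M$ bound the absolute noisy loss values within distance $1$ of $\mathcal Y/\gamma$.

**Proposition 6.** The regret of Algorithm 1 is at most
$$\Big(\frac{2\beta D^2}{\gamma^2N}+\lambda E\Big)T+\Big(\frac{dM}\delta+\lambda\Big)\frac{R(T)}\gamma+\frac{\beta\delta^2T}2,$$
where
$$E=\frac D\gamma\left(\frac{312(d+1)}N+37\sqrt{\frac{(d+1)(1-\gamma)}N}\right).$$

### 2.3 Lower Bounds

If there is no projection, then some mixture pushes the prediction against the boundary of $\mathcal Y$. The next lemma finds a boundary point at which the adversary can push in both directions along one normal.

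**Lemma 7.** Suppose that Assumptions 1 and 2 hold and no projection exists. Then there are $q\in\partial\mathcal Y$, a vector $n$, mixtures $m_\pm$ and constants $c_\pm>0$ such that
$$\langle n,q\rangle=1,\qquad\langle n,y\rangle\le1\text{ on }\mathcal Y,\qquad\nabla m_\pm(q)=\pm c_\pm n.$$

Near $q$, a booster with small regret must therefore estimate the comparator's distance from the supporting hyperplane with little bias. Its estimate is nonnegative, because it predicts in $\mathcal Y$. These two requirements conflict at the scale of the sampling error, which gives part (b) below.

**Proposition 8.** Under Assumptions 1 and 2, there is $c>0$, depending only on $\mathcal Y$ and $\mathcal L$, such that the following hold for all $N,T,\gamma$ and every full-information booster.

(a) If some loss is not affine on $\mathcal Y$, the worst-case regret is at least $cT\min\{1,1/(\gamma^2N)\}$.

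(b) If no projection exists, it is at least $cT\min\Big\{1,\ \frac{1-\gamma}\gamma,\ \frac{\sqrt{1-\gamma}}{\gamma\sqrt N}\Big\}$.

As in [3], the hard weak learners are randomized, and $N$ is a fixed budget for each round.

### 2.4 Proof of Theorem 4

In Proposition 6, take $\delta=(R(T)/T)^{1/3}$. The last two terms are then $O(R(T)^{2/3}T^{1/3})=o(T)$. Together with the trivial bound $GDT$, this gives both upper bounds.

Proposition 8(a) gives the term $1/(\gamma^2N)$ in both lower bounds. If $(1-\gamma)N<1$, this term already dominates $\sqrt{1-\gamma}/(\gamma\sqrt N)$. If $(1-\gamma)N\ge1$, the middle entry in Proposition 8(b) is at least the last, so part (b) supplies the remaining term. ∎

## 3 Losses That Always Admit a Projection

Call a continuous function $\ell:\Omega\times\Omega\to\mathbb R$ a *regression loss*, with prediction $z$ and label $y$, if:

- for $z\ne y$, the gradient $\nabla_z\ell(z,y)$ exists, is jointly continuous, and satisfies $\langle\nabla_z\ell(z,y),z-y\rangle>0$;
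- every set $\{z\in\Omega:\ell(z,y)\le\ell(z_0,y)\}$ is compact.

For a convex body $\mathcal Y\subset\Omega$, put $\mathcal L_{\mathcal Y}=\{\ell(\cdot,y):y\in\mathcal Y\}$. Write
$$B_\varphi(y,z)=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle.$$

**Theorem 9.** Let $d\ge3$ and let $\ell$ be a regression loss. The following are equivalent.

1. $(\mathcal Y,\mathcal L_{\mathcal Y})$ has a projection for every convex body $\mathcal Y\subset\Omega$.
2. There are $\varphi\in C^2(\Omega)$ with $\nabla^2\varphi\succ0$, and strictly increasing functions $h_y$, such that $\ell(z,y)=h_y(B_\varphi(y,z))$.

Suppose in addition that $\ell$ is convex and differentiable in $z$, and that the classes $\mathcal L_{\mathcal Y}$ satisfy Assumption 1. The other hypotheses of Theorem 4 then hold automatically, once the origin is placed inside $\mathcal Y$. So, for fixed $\gamma<1$, *the losses in item 2 have rate $\Theta(1/N)$ on every convex body, and every other such loss has rate $\Theta(1/\sqrt N)$ on some convex body.*

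## 4 Examples

Fix $\gamma<1$, and call the two rates fast and slow. Each example follows from Lemma 3 and Theorem 4.

**Scalar losses.** On $\mathcal Y=[-1,1]$, the squared loss with labels in $[-b,b]$ is fast for $b=1$ and slow for every $b>1$. The logistic loss with labels $\pm1$ is slow.

**Huber loss.** The coordinatewise Huber loss with threshold $1/2$ and labels in $\mathcal Y$ is fast on axis-parallel boxes, by clipping. It is slow on the tetrahedron with vertices $e_1,e_2,e_3,(1,1,1)$. Indeed, the uniform mixture of the first three labels is stationary only at $(\frac14,\frac14,\frac14)$, which lies outside.

**Order of arguments.** The footnote on Bregman divergences in [1] puts the prediction in the first argument. A mixture of the losses $B_\varphi(\cdot,y)$ is stationary where $\nabla\varphi(z)$ equals the average of $\nabla\varphi(y)$. That class is therefore fast exactly when $\nabla\varphi(\mathcal Y)$ is convex. The order in Theorem 9 is the one that works for all $\mathcal Y$.

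**The plane.** For $d=2$, the loss $\sum_j(z_j-y_j)^4$ is fast on every convex body. If $z\notin\mathcal Y$, choose $n$ with $\langle n,z-y\rangle>0$ on $\mathcal Y$. Since $a+b>0$ implies $a^3+b^3>0$, we get $\sum_jn_j^3(z_j-y_j)^3>0$ on $\mathcal Y$, so no mixture is minimized at $z$. Item 2 of Theorem 9, evaluated at $z=0$, would make $(y_1^3,y_2^3)$ parallel to $\nabla^2\varphi(0)y$ for all $y$, which is impossible. Thus the theorem fails for $d=2$.

## References

[1] N. Brukhim, E. Hazan. Online boosting with bandit feedback. arXiv:2007.11975.

[2] E. Hazan, K. Singh. Boosting for online convex optimization. arXiv:2102.09305.

[3] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. arXiv:1506.04820.

[4] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[5] N. Brukhim, X. Chen, E. Hazan, S. Moran. Online agnostic boosting via regret minimization. arXiv:2003.01150.

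[6] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[7] Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. Preprint, 2026. (Cited from memory, for credit only.)

[8] P. Jacob, A. Thiery. On nonnegative unbiased estimators. arXiv:1309.6473.

[9] R. Phelps. Convex sets and nearest points. Proc. Amer. Math. Soc., 1957.

[10] V. Klee. Circumspheres and inner products. Math. Scand., 1960.

[11] I. Csiszár. Why least squares and maximum entropy? Ann. Statist., 1991.

[12] A. Banerjee, X. Guo, H. Wang. On the optimality of conditional expectation as a Bregman predictor. IEEE Trans. Inf. Theory, 2005.

[13] T. Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.

[14] J. Bec, T. Le Corre, A. Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872.

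## A Technical Lemmas

**Proof of Lemma 3.** If $\Pi$ exists, every finite mixture $m$ satisfies $m(\Pi(z))\le m(z)$. Its minimizer over $\mathcal Y$ therefore minimizes it over the open set $\Omega$, and is stationary.

Conversely, fix $z$ and finitely many losses $\ell_j$. By the minimax theorem,
$$\min_{y\in\mathcal Y}\max_j\,[\ell_j(y)-\ell_j(z)]=\max_m\min_{y\in\mathcal Y}\,[m(y)-m(z)]\le0,$$
where $m$ ranges over mixtures of the $\ell_j$. So the compact convex sets $\{y\in\mathcal Y:\ell(y)\le\ell(z)\}$, $\ell\in\mathcal L$, have the finite intersection property. Let $\Pi(z)$ be the point of least norm in their intersection. ∎

**Lemma 10.** Under Assumption 1, there are fixed functions $\chi$ and $\Psi$, with $\chi$ bounded and compactly supported in $\Omega$, such that every $\chi\ell+\Psi$ is convex and $\beta$-smooth on $\mathbb R^d$, for a common $\beta$, and equals $\ell$ near $\mathcal Y$.

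*Proof.* Let $U$ be a compact convex neighborhood on which Assumption 1 holds. Each point of $\partial U$ lies outside some closed ball containing $\mathcal Y$ in its interior. By compactness, finitely many such balls $B_j$ have intersection $K\subset\operatorname{int}U$.

Take a smooth $\chi\ge0$, supported in $\operatorname{int}U$ and equal to $1$ near $K$. The functions $\chi\ell$ are uniformly smooth, and are locally convex outside the compact set $\operatorname{supp}\nabla\chi$, which misses $K$. The function $\sum_j\operatorname{dist}(\cdot,B_j)^2$ is convex, has Lipschitz gradient, vanishes on $K$, and is locally strongly convex outside $K$. A large multiple of it serves as $\Psi$. ∎

This replacement preserves the regret and, by Lemma 3, the existence of a projection. A noisy value of $\ell$ gives a value of $\chi\ell+\Psi$ with bounded, conditionally centered noise. This justifies the reduction in Section 2.1.

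**Lemma 11.** Under Assumption 2, for every compact $I\subset\operatorname{int}\mathcal Y$ there is $\rho>0$ such that, for each $p\in I$, every vector of norm at most $\rho$ is the gradient at $p$ of a finite mixture.

*Proof.* Let $p\in I$, let $v$ be a unit vector, and take $t>0$ with $p+tv\in\mathcal Y$. Some loss has $\ell(p+tv)<\ell(p)$, so $\langle\nabla\ell(p),v\rangle<0$ by convexity. The function $(p,v)\mapsto\inf_\ell\langle\nabla\ell(p),v\rangle$ is thus negative and upper semicontinuous on a compact set. It is at most $-2\rho$ for some $\rho>0$. By separation, the convex hull of the gradients at $p$ contains the open ball of radius $2\rho$. ∎

## B The Upper Bound: Proofs

### B.1 Proof of Lemma 5

Rescale so that $\operatorname{diam}Q\le1$ and $h_i=\nabla b_i$ has norm at most $1$. Put $\eta=1/\sqrt{k\Lambda}$ and $H_0=I$, and start at any $\xi_1\in Q$. After seeing $b_i$, set
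$$\tau_i=\|h_i\|_{H_{i-1}^{-1}},\qquad H_i=H_{i-1}+\frac{h_ih_i^\top}{\Lambda\tau_i},\qquad S_i=\Big\{\xi\in Q:\sum_{j\le i}b_j(\xi)\le\Lambda\Big\}.$$
Terms with $h_i=0$ are read as zero. Let $\xi_{i+1}$ be the point of $S_i$ nearest to $\xi_i-\eta H_i^{-1}h_i$ in the $H_i$-norm.

The best fixed point $\xi^*$ lies in every $S_i$, since the losses are nonnegative. With $v_i=\xi_i-\xi^*$, we therefore have
$$2\eta\langle h_i,v_i\rangle\le\|v_i\|_{H_i}^2-\|v_{i+1}\|_{H_i}^2+\eta^2\tau_i^2.$$
Summing, the regret $\mathrm{Reg}$ satisfies
$$2\eta\,\mathrm{Reg}\le1+\sum_i\frac{\langle h_i,v_i\rangle^2}{\Lambda\tau_i}+\eta^2\sum_i\tau_i^2.\tag{1}$$

*The first sum.* For $j\le i$, Cauchy–Schwarz gives $|\langle h_j,v_i\rangle|\le\tau_j\|v_i\|_{H_{i-1}}$, and nonnegativity gives $|\langle h_j,v_i\rangle|\le b_j(\xi_i)+b_j(\xi^*)$. Hence
$$\langle h_j,v_i\rangle^2/\tau_j\le\|v_i\|_{H_{i-1}}\big(b_j(\xi_i)+b_j(\xi^*)\big).\tag{2}$$
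Sum (2) over $j<i$ and use $\xi_i,\xi^*\in S_{i-1}$. This gives $\|v_i\|_{H_{i-1}}^2\le1+2\|v_i\|_{H_{i-1}}$, so $\|v_i\|_{H_{i-1}}\le3$. Now (2) with $j=i$ bounds the first sum in (1) by $3(\mathrm{Reg}+2\Lambda)/\Lambda$.

*The second sum.* The Sherman–Morrison formula gives $h_i^\top H_i^{-1}h_i=\tau_i^2/(1+\tau_i/\Lambda)\ge\tau_i^2/2$. Use the convexity of $H\mapsto\operatorname{tr}H^{-1/2}$, and then Jensen's inequality in an eigenbasis together with $\|h_i\|\le1$:
$$\operatorname{tr}H_{i-1}^{-1/2}-\operatorname{tr}H_i^{-1/2}\ge\frac{h_i^\top H_i^{-3/2}h_i}{2\Lambda\tau_i}\ge\frac{(h_i^\top H_i^{-1}h_i)^{3/2}}{2\Lambda\tau_i}\ge\frac{\tau_i^2}{6\Lambda}.$$
Thus $\sum_i\tau_i^2\le6k\Lambda$.

Inequality (1) becomes $(2\eta-3/\Lambda)\mathrm{Reg}\le13$. Since $\Lambda\ge9k$ implies $3/\Lambda\le\eta$, the lemma follows. ∎

### B.2 Proof of Proposition 6

Fix $f\in\mathrm{CH}(\mathcal F)$ and a round $t$. Drop the index $t$ and write $p=f(x_t)$. With $w_i=2i/(N(N+1))$, we have $z^N=\sum_iw_ia_i/\gamma$.

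*Distance to $\mathcal Y$.* On $Q$ we have $0\le\alpha\le1$ and $b_i\ge\frac i{4N}(1-\gamma)(1-\alpha)\ge0$. Also, $\|\nabla b_i\|\operatorname{diam}Q\le\sqrt{10}/4<1$ and $\sum_ib_i(0,0)\le\Lambda$. So Lemma 5 applies. Observe that
$$b_i(u,\alpha)=\frac{N+1}8\,w_i\Big(1-\gamma-\frac\gamma D\big(\langle u,a_i/\gamma\rangle-\alpha D\big)\Big),$$
and that $\operatorname{dist}(z,\mathcal Y)=\max_Q(\langle u,z\rangle-\alpha D)$. The regret bound therefore reads
$$\operatorname{dist}(z^N,\mathcal Y)\le\sum_iw_i\big(\langle u_i,a_i/\gamma\rangle-\alpha_iD\big)+\frac{104D\sqrt{(d+1)\Lambda}}{\gamma(N+1)}.$$
The last term is at most $E$, and $\alpha_iD\ge\langle u_i,p\rangle$. Hence
$$\operatorname{dist}(z^N,\mathcal Y)\le\sum_iw_i\langle u_i,a_i/\gamma-p\rangle+E.\tag{3}$$

*Loss.* Let $\hat\ell(z)$ be the average of $\ell$ over the ball of radius $\delta$ about $z$. It is convex and $\beta$-smooth, and $\ell\le\hat\ell\le\ell+\beta\delta^2/2$. By [4, Lemma 2.1], $\nabla\hat\ell(z)=\mathbb E_v[\frac d\delta\ell(z+\delta v)v]$ for a uniform unit vector $v$.

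Put $\Delta_i=\hat\ell(z^i)-\hat\ell(p)$. All iterates lie in $\mathcal Y/\gamma$, so smoothness and convexity give
$$\Delta_i\le(1-\eta_i)\Delta_{i-1}+\eta_i\langle\nabla\hat\ell(z^{i-1}),a_i/\gamma-p\rangle+\frac{\eta_i^2\beta D^2}{2\gamma^2}.$$
Multiplying by $i(i+1)/2$ and telescoping,
$$\Delta_N\le\sum_iw_i\langle\nabla\hat\ell(z^{i-1}),a_i/\gamma-p\rangle+\frac{2\beta D^2}{\gamma^2N}.\tag{4}$$

*Combining.* For both choices of $(\Pi,\lambda)$, we have $\ell(\Pi(z))\le\ell(z)+\lambda\operatorname{dist}(z,\mathcal Y)$. Given the past and the current weak predictions, $g_{t,i}$ has mean $\nabla\hat\ell_t(z_t^{i-1})+\lambda u_{t,i}$. So (3) and (4) give
$$\mathbb E\,\ell_t(y_t)-\ell_t(f(x_t))\le\sum_i\frac{w_i}\gamma\,\mathbb E\langle g_{t,i},a_{t,i}-\gamma f(x_t)\rangle+\frac{2\beta D^2}{\gamma^2N}+\lambda E+\frac{\beta\delta^2}2.$$

By induction on $i$, the sequence $(g_{t,i})_t$ depends only on the randomness of $\mathcal A_1,\dots,\mathcal A_{i-1}$, the directions and the noise. It is therefore independent of the randomness of $\mathcal A_i$. Definition 1 applies with $\sigma=dM/\delta+\lambda$, and extends to $\mathrm{CH}(\mathcal F)$ by linearity. Summing over $t$ finishes the proof. ∎

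## C The Lower Bounds: Proofs

### C.1 Proof of Lemma 7

Choose $\ell_1,\ell_2,\ldots\in\mathcal L$ dense in $\mathcal L$ for the uniform norm on $\mathcal Y$. This sequence still satisfies Assumption 2. Call a mixture *full* if it gives positive weight to every $\ell_j$, as $\bar\ell=\sum_j2^{-j}\ell_j$ does.

By Lemma 3, some finite mixture has gradient bounded away from zero on $\mathcal Y$. Mixing in a little of $\bar\ell$ gives a full mixture $m_1$ with no stationary point in $\mathcal Y$. By Lemma 11, we can also cancel the gradient of $\bar\ell$ at $0$, which gives a full mixture $m_0$ stationary at $0$.

Put $m_s=(1-s)m_0+sm_1$. By compactness, there is a largest $s^*$ for which $m_{s^*}$ has a stationary point in $\mathcal Y$, and $s^*<1$. One such point $q$ lies on $\partial\mathcal Y$. Otherwise $\min_{\partial\mathcal Y}m_{s^*}>\min_{\mathcal Y}m_{s^*}$, and this strict inequality would persist for slightly larger $s$, giving $m_s$ an interior minimizer.

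Let $C$ be the convex cone of nonnegative multiples of gradients of mixtures at $q$. It contains each $\nabla\ell_j(q)$. Since $m_{s^*}$ is full and $\nabla m_{s^*}(q)=0$, it also contains each $-\nabla\ell_j(q)$. Hence it contains $V=\operatorname{span}\{\nabla\ell_j(q)\}$.

For each $p\in\operatorname{int}\mathcal Y$, some $j$ has $\ell_j(p)<\ell_j(q)$, and so $\langle\nabla\ell_j(q),p-q\rangle<0$. Thus $q+V^\perp$ misses $\operatorname{int}\mathcal Y$, and lies in a hyperplane supporting $\mathcal Y$ at $q$. The outer normal $n$ of this hyperplane belongs to $V$, so $\pm n\in C$. Since $0$ is interior, we can normalize $\langle n,q\rangle=1$. ∎

### C.2 Reduction to One Round

Fix $\kappa\in(0,1]$ with $-\kappa\mathcal Y\subset\mathcal Y$, and a nonzero $q\in\mathcal Y$. For $s\in[0,1]$, put $p_s=(1-s)q$. Let $P_s$ be the distribution on $\{q,-\kappa q\}$ that gives $q$ probability
$$\theta(s)=\frac{\kappa+\gamma(1-s)}{1+\kappa}.$$
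Its mean is $\gamma p_s$. Write $\mathbb E_s$ for expectation over $N$ independent draws from $P_s$.

Let $A(s,s')=\sum_a\sqrt{P_s(a)P_{s'}(a)}$. Bounding the squared Hellinger distance by the $\chi^2$-divergence gives
$$1-A(s,s')\le\frac{\gamma^2(s-s')^2}{2\kappa(1-\gamma+\gamma s)}.\tag{5}$$
When the right side is at most $1/(2N)$, we have $A(s,s')^N\ge1/2$.

A *rule* is a map $\Phi:\{q,-\kappa q\}^N\to\mathcal Y$. Its *excess* on a pair $(s,m)$, where $m$ is a mixture, is $\mathbb E_s\,m(\Phi)-m(p_s)$.

**Lemma 12.** Suppose that every rule has excess at least $\epsilon$ on some pair in a fixed finite list. Then every booster has worst-case regret at least $\epsilon T$.

*Proof.* The rules form a compact convex set, and each excess is convex and continuous in $\Phi$. By the minimax theorem, there is a distribution on the list under which every rule has mean excess at least $\epsilon$.

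Draw pairs $(s_t,m_t)$ independently from this distribution, and draw $\ell_t$ according to the weights of $m_t$. Let $x_t=t$, $f(t)=p_{s_t}$ and $\mathcal F=\{f\}$. On example $t$, each weak learner returns a fresh draw from $P_{s_t}$. For every realization of the instance, it satisfies Definition 1 with zero regret.

Given the past and the booster's randomness, $y_t$ is a rule applied to the current draws. Given $(s_t,m_t)$, the loss $\ell_t$ is independent of those draws and has mean $m_t$. Each round therefore contributes at least $\epsilon$ in expectation, and some fixed realization has regret at least $\epsilon T$. ∎

### C.3 Proof of Proposition 8

**Part (a).** Let $\ell_0$ be non-affine on $\mathcal Y$. Choose $q\in\mathcal Y$ and $s_0\in(0,1)$ such that $\Delta=\|\nabla\ell_0(p_{s_0})-\nabla\ell_0(0)\|>0$. Divide $[s_0,1]$ into $K=\lceil\gamma\sqrt{N/(\kappa s_0)}\rceil$ equal intervals. The endpoints $s,s'$ of one of them satisfy
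$$\|\nabla\ell_0(p_s)-\nabla\ell_0(p_{s'})\|\ge\Delta/K.$$
Since $1-\gamma+\gamma s\ge s_0$, inequality (5) gives $A(s,s')^N\ge1/2$.

Apply Lemma 11 to the segment $[0,p_{s_0}]$, and put $\mu=\rho/(\rho+G)$. For each $p$ on this segment, there is a mixture $m_p$ that is stationary at $p$ and gives $\ell_0$ weight at least $\mu$. By convexity and co-coercivity,
$$m_p(y)-m_p(p)\ge\mu\big(\ell_0(y)-\ell_0(p)-\langle\nabla\ell_0(p),y-p\rangle\big)\ge\frac\mu{2\beta}\|\nabla\ell_0(y)-\nabla\ell_0(p)\|^2.$$
For $p=p_s$ and $p=p_{s'}$, these nonnegative quantities sum to at least $\mu\Delta^2/(4\beta K^2)$ at every $y$.

By Le Cam's inequality, $\sum\min(P_s^N,P_{s'}^N)\ge A(s,s')^{2N}/2\ge1/8$. So every rule has excess at least $\mu\Delta^2/(64\beta K^2)$ on one of the two pairs. Lemma 12 proves (a).

**Part (b).** We may assume $\gamma<1$. Take $q,n,m_\pm,c_\pm$ from Lemma 7, let $c_0=\min(c_+,c_-)$, and set
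$$r=\min\left\{\frac12,\ \frac{c_0}{60\beta D^2},\ \frac{1-\gamma}\gamma,\ \frac{\sqrt{\kappa(1-\gamma)}}{\gamma\sqrt N}\right\}.$$
By (5), $A(0,r)^N\ge1/2$.

Choose $\bar s\in(0,r)$ so that the log-odds of $\theta(\bar s)$ is the average of those of $\theta(0)$ and $\theta(r)$. Then $P_{\bar s}=\sqrt{P_0P_r}/A(0,r)$. By Cauchy–Schwarz, every nonnegative function $X$ of the draws satisfies
$$\mathbb E_{\bar s}X\le2\sqrt{\mathbb E_0X\cdot\mathbb E_rX}.\tag{6}$$

On $[0,r]$, $\theta$ decreases by a factor of at most $2$, and $1-\theta$ increases by a factor of at most $2$. The derivative of the log-odds is proportional to $1/(\theta(1-\theta))$, so it varies by a factor of at most $2$. Hence $\bar s\ge r/3$.

Fix a rule $\Phi$ and put $X=1-\langle n,\Phi\rangle\ge0$. Convexity and smoothness at $q$ give
$$m_\pm(\Phi)\ge m_\pm(q)\mp c_\pm X,\qquad m_\pm(p_s)\le m_\pm(q)\mp c_\pm s+\frac{\beta D^2s^2}2.$$
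For $s\le r$, the excess on $(s,m_\pm)$ is therefore at least $\pm c_\pm(s-\mathbb E_sX)-c_0r/120$.

Suppose that all six excesses with $s\in\{0,\bar s,r\}$ are at most $c_0r/120$. Then $|\mathbb E_sX-s|\le r/60$ at these three points, and (6) gives
$$\frac{19r}{60}\le2\sqrt{\frac r{60}\cdot\frac{61r}{60}}<\frac{16r}{60},$$
a contradiction. Lemma 12 with $\epsilon=c_0r/120$ proves (b). ∎

## D Proof of Theorem 9

Assume item 2, and let $\pi$ minimize $B_\varphi(\cdot,z)$ over $\mathcal Y$. For $y\in\mathcal Y$, first-order optimality gives
$$B_\varphi(y,z)-B_\varphi(y,\pi)=B_\varphi(\pi,z)+\langle\nabla\varphi(\pi)-\nabla\varphi(z),y-\pi\rangle\ge0.$$
This proves item 1.

Now assume item 1. In Steps 1–3, fix $z$ and write $F(v)=\nabla_z\ell(z,y)$ at $y=z-v$, for $v\ne0$ with $z-v\in\Omega$. Thus $\langle F(v),v\rangle>0$.

**Step 1: half-spaces map into half-spaces.** We show that for each unit vector $n$ there is a unit vector $w$ with $\langle F(v),w\rangle\ge0$ whenever $\langle v,n\rangle\ge0$.

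Take a finite, affinely spanning set $S$ of labels with $\langle z-y,n\rangle>0$. For large $k$, let $\pi_k\ne z$ be the image of $z$ under a projection for the body $\operatorname{conv}(S\cup\{z-n/k\})$. Since $\ell(\pi_k,z-n/k)\le\ell(z,z-n/k)$, every limit point $\pi$ has $\ell(\pi,z)\le\ell(z,z)$. The loss strictly increases along rays from the label, so $\pi_k\to z$.

Let $w$ be a limit point of $(z-\pi_k)/\|z-\pi_k\|$. The inequalities $\ell(\pi_k,y)\le\ell(z,y)$ give $\langle\nabla_z\ell(z,y),w\rangle\ge0$ for $y\in S$. Compactness of the sphere gives one $w$ for all $S$, and continuity covers the case $\langle v,n\rangle=0$.

**Step 2: dimensions are preserved.** For a subspace $U$, let $W(U)$ be the span of the values of $F$ on $U$. No nonzero $v\in U$ is orthogonal to $W(U)$, so $\dim W(U)\ge\dim U$.

On a small sphere about $0$, the map $F/\|F\|$ is homotopic to $v/\|v\|$, and is therefore onto the unit sphere. So the two half-spaces given by Step 1 for $n$ and $-n$ cover $\mathbb R^d$, and must be opposite. Hence $W(n^\perp)\subset w^\perp$, and $\dim W(U)=\dim U$ for hyperplanes.

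The same equality follows for all $U$ by downward induction. If $\dim U=k<d-1$, consider the $(k+1)$-dimensional spaces $U'\supset U$. The spaces $W(U')$ have dimension $k+1$ and together span $\mathbb R^d$. Two of them thus differ, and $W(U)$ lies in their intersection.

**Step 3: $F$ is linear up to scale.** By Step 2, $F$ induces a continuous surjection $\Gamma$ of real projective space. It maps lines into lines, and it maps no plane into a line. We show that it is injective.

Suppose $\Gamma(v)=\Gamma(v')$ with $v\ne v'$. Choose a projective plane $P$ containing both, and a point $u\in P$ off the line $vv'$ with $\Gamma(u)\ne\Gamma(v)$. The lines $uv$ and $uv'$ map into a common line $W$. The set $O=\{x\in P:\Gamma(x)\notin W\}$ is open in $P$ and nonempty. If a line meeting $O$ crosses $uv$ at $a$ and $uv'$ at $b$, then $\Gamma(a)=\Gamma(b)$, since otherwise the whole line would map into $W$.

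Given $b\in uv'\setminus\{u\}$, choose such a line through $b$. For $b'\in uv'$ near $b$, the line $ab'$ still meets $O$, so $\Gamma(b')=\Gamma(a)=\Gamma(b)$. Thus $\Gamma$ is constant on the connected set $uv'\setminus\{u\}$. Continuity then gives $\Gamma(u)=\Gamma(v')$, a contradiction.

The fundamental theorem of projective geometry states that a bijection of a real projective space of dimension at least two that preserves collinearity is induced by an invertible linear map. Hence $F(v)$ is a nonzero multiple of $J(z)v$ for an invertible matrix $J(z)$. The domain of $F$ is connected, so we can take the multiple to be positive. Normalize $J(z)$ to have Frobenius norm $1$.

The matrix $J(z)$ is continuous in $z$. To see this, fix labels $y_0,\dots,y_d$ such that, locally, any $d$ of the vectors $v_j=z-y_j$ are independent. Write $v_0=\sum_{j\ge1}s_jv_j$ and $F(v_0)=\sum_{j\ge1}t_jF(v_j)$. Then $J(z)$ is a positive multiple of the linear map $v_j\mapsto(t_j/s_j)F(v_j)$, which depends continuously on $z$.

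**Step 4: a common integrating factor.** Put $\omega_y(z)=J(z)(z-y)$ for $y\in\mathbb R^d$. We find a positive continuous function $c$ such that every $c\,\omega_y$ is a gradient field.

Fix $z_0$ in the interior of a simplex with vertices $y_0,\dots,y_d\in\Omega$. The functions $u_j=\ell(\cdot,y_j)-\ell(z_0,y_j)$, $1\le j\le d$, are $C^1$ coordinates near $z_0$. Work in a small coordinate box, where $\omega_{y_j}=a_j\nabla u_j$ with $a_j$ positive and continuous.

For $i\ne j$, the loss with label $(y_i+y_j)/2$ has gradient proportional to $a_i\nabla u_i+a_j\nabla u_j$. It therefore depends only on $(u_i,u_j)$, and so does the ratio $a_i/a_j$ of its partial derivatives.

Let $r_{ij}$ be $\log(a_i/a_j)$ minus its value at $z_0$. Then $r_{ij}=r_{ik}-r_{jk}$. In particular, the restriction of $r_{ij}$ to the $u_i$-axis does not depend on $j$; call it $b_i(u_i)$. Since $d\ge3$, we can choose a third index $k$ and set $u_k=0$, obtaining $r_{ij}=b_i(u_i)-b_j(u_j)$. Consequently,
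$$c=a_j(z_0)\,e^{b_j(u_j)}/a_j$$
does not depend on $j$, and $c\,\omega_{y_j}=a_j(z_0)e^{b_j(u_j)}\nabla u_j$ is a gradient for $1\le j\le d$.

If $c'\omega_{y_j}$ is also a gradient, then $c'/c$ locally depends only on $u_j$. A factor that works for two of the labels is therefore locally unique up to a constant. Repeat the construction with $y_0,y_2,\dots,y_d$. The two lists share $y_2$ and $y_3$, so $c$ also works for $y_0$. Since $\omega_y$ is affine in $y$, it works for every $y$.

By uniqueness and the simple connectedness of $\Omega$, these local factors can be rescaled to form a global factor $c$, and each $c\,\omega_y$ has a global potential.

**Step 5: the generator.** Put $H=cJ$. Every field $H(z)(z-y)$ is a gradient, so $H(z)z=\nabla\psi$ and $H(z)e_k=\nabla\nu_k$ for $C^1$ functions $\psi,\nu_1,\dots,\nu_d$. Define $\varphi(z)=\langle z,\nu(z)\rangle-\psi(z)$. Then $\nabla\varphi=\nu$, so $\varphi\in C^2$ and $\nabla^2\varphi=H$. This Hessian is positive definite because $\langle F(v),v\rangle>0$.

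Finally, $\nabla_zB_\varphi(y,z)=H(z)(z-y)$ is a positive multiple of $\nabla_z\ell(z,y)$ for $z\ne y$. By compactness of the sublevel sets and monotonicity along rays, each level set of $\ell(\cdot,y)$ other than $\{y\}$ meets every ray from $y$ exactly once. It is therefore a connected $C^1$ hypersurface, and $B_\varphi(y,\cdot)$ is constant on it. Both functions strictly increase along any ray from $y$, so $\ell(z,y)=h_y(B_\varphi(y,z))$ with $h_y$ strictly increasing. ∎
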